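# On uniformly minimizing sequences for k-centres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lember proved that in separable metric spaces the empirical k-variance is consistent and the empirical k-centres form a minimizing sequence. For a given metric and discrepancy function φ, we ask when the k-variance can be estimated, and a minimizing sequence constructed, uniformly over all laws on a unit ball. The first is possible for every k exactly when a colourful Helly property holds. The second is possible for every k exactly when the space has no large pseudo-cubes. The first property does not imply the second. In separable Banach lattices and separable operator ideals with a unitarily invariant norm, both are equivalent to finite cotype, provided φ(1) > 0. In these spaces cotype q gives the rate $(k/n)^{1/(q+2)}\log n$ for Lipschitz φ. This includes the trace norm, for which the uniform law of large numbers can fail.

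## 1. PRELIMINARIES

### 1.1. Introduction

Replacing a probability measure $P$ on a metric space $(E,d)$ by $k$ points is a problem of best approximation. Given a discrepancy function $\phi$, one puts

$$W(A,P)=\int\phi(d(x,A))\,P(dx),\qquad W_k(P)=\inf_{1\le|A|\le k}W(A,P).$$

The number $W_k(P)$ is the k-variance, and a set attaining it is a k-centre. In statistics $P$ is seen only through the empirical measure $P_n$ of an independent sample.

Lember [17] treats consistency in two steps. First, almost surely $W_k(P_n)\to W_k(P)$ and the empirical k-centres are minimizing for $W(\cdot,P)$ [17, Lemma 3.1]. Second, compactness and Kadec–Klee conditions make minimizing sequences relatively compact. The first step uses no geometry, but it does not say how many observations are needed. We determine when a number independent of $P$ is enough. The laws range over all those on a fixed ball, and the metric is given: we do not pass to an equivalent one.

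There are two questions. Can the k-variance be estimated uniformly in $P$? Can sets $\hat A_n$ be computed from the sample so that $W(\hat A_n,P)\to W_k(P)$ in mean, uniformly in $P$? We obtain the following answers.

- In a separable metric space, the empirical k-variance is uniformly consistent for all $k$ if and only if a colourful Helly property holds. If that property fails, no estimator of the 1-variance is uniformly consistent (Theorem 2.1).
- Uniformly minimizing estimators exist for all $k$ if and only if, at every scale, the dimensions of pseudo-cubes are bounded (Theorem 2.2).
- There is a countable metric space in which, for power losses, every k-variance is uniformly estimable, but no estimator of a 1-centre is uniformly minimizing (Theorem 2.3).
- In separable Banach lattices and separable unitary ideals, both properties are equivalent to **finite cotype**, provided $\phi(1)>0$. For Lipschitz $\phi$ the rate is then polynomial (Theorem 3.1).

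The last result covers $L_1$, the Lorentz spaces $L_{p,1}$ and the trace class. These spaces have trivial type, so even linear losses cannot be minimized uniformly in them.

All the results concern the loss, not Hausdorff convergence of the centres. Our estimators are not empirical k-centres, which can fail (Example 3.2). We claim neither computational efficiency nor optimal exponents.

Section 2 deals with metric spaces and Section 3 with lattices and ideals. Earlier work is discussed next to the results it bears on.

### 1.2. The Uniform Problem

Let $(E,d)$ be separable. Fix $x_o\in E$, with $x_o=0$ in a normed space. Let $B$ and $B'$ be the closed balls about $x_o$ of radii 1 and 2. **All laws of observations are supported in $B$.** The function $\phi$ is continuous and nondecreasing, $\phi(0)=0$, and it is normalized so that $\phi(3)\le1$.

A centre outside $B'$ can be replaced by $x_o$ without increasing any loss. We therefore take all centres in $B'$. Then $f_A(x):=\phi(d(x,A))$ lies in $[0,1]$ on $B$. We write $f_a$ when $A=\{a\}$. Estimators are Borel functions of the sample $X_1,\dots,X_n$ and may be randomized. Consider the properties

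$(\mathbf V_k)$ $\ \sup_P\mathbf E|W_k(P_n)-W_k(P)|\to0$;

$(\mathbf M_k)$ there are estimators $\hat A_n$ with $|\hat A_n|\le k$ and $\sup_P\big(\mathbf EW(\hat A_n,P)-W_k(P)\big)\to0$.

Comparison with a fixed, nearly optimal set gives $\mathbf EW_k(P_n)\le W_k(P)$ and $\mathbf E(W_k(P_n)-W_k(P))_+\le\frac12n^{-1/2}$. Hence

$$\mathbf E|W_k(P_n)-W_k(P)|\le W_k(P)-\mathbf EW_k(P_n)+n^{-1/2}.\tag{1}$$

Next, let $\mathcal A$ be a family of at most $\Lambda$ sets, independent of a sample of size $s$. If $\hat A$ minimizes $W(\cdot,P_s)$ over $\mathcal A$, Hoeffding's maximal inequality gives

$$\mathbf EW(\hat A,P)\le\mathbf E\min_{A\in\mathcal A}W(A,P_s)+\sqrt{\log\Lambda/(2s)}.\tag{2}$$

Each of $(\mathbf V_k)$ and $(\mathbf M_k)$ supplies a uniformly consistent estimator of $W_k(P)$. In the second case, evaluate $\hat A_n$ on fresh observations. The following lemma is used to exclude such estimators.

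**LEMMA 1.1.** *Let $\xi_1,\dots,\xi_m$ be independent, with finitely supported laws $\mu_1,\dots,\mu_m$ on $B$. Let $Q$ be their empirical measure and $\bar P=m^{-1}\sum\mu_i$. Every real-valued estimator $T$ based on $n$ observations satisfies*

$$2\sup_P\mathbf E|T-W_k(P)|\ge W_k(\bar P)-\mathbf EW_k(Q)-n^2/m.$$

*Proof.* We may assume $0\le T\le1$. Generate a sample from $\bar P$, or from the random law $Q$, by first drawing $n$ indices. When these are distinct, the two samples have the same conditional law. So the two expectations of $T$ differ by at most $n^2/m$. ∎

## 2. METRIC SPACES

### 2.1. The k-variance

A *constraint* is a pair $(x,y)\in B\times[0,\infty)$. A finite family of constraints is *δ-solvable* if some finitely supported probability $\nu$ on $B'$ satisfies

$$\int f_a(x)\,\nu(da)\le y+\delta\quad\text{for every }(x,y)\text{ in the family}.$$

*Solvable* means 0-solvable. A *transversal* of families $C_1,\dots,C_h$ consists of one member of each.

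**DEFINITION 2.1.** The *colourful Helly number* $h(\delta)$ is the least $h$ with the following property. Whenever all transversals of $h$ nonempty finite families are solvable, one of the families is δ-solvable. If there is no such $h$, put $h(\delta)=\infty$. The number $h^\circ(\delta)$ is defined in the same way, with $\nu$ restricted to point masses.

The property passes from $h$ to every larger integer. In the next two lemmas fix either version of solvability, a number $0<\delta\le1/2$, and an integer $h\ge2$ having the property.

A *marked* constraint is a triple $(x,y,j)$ with $1\le j\le k$. A family of these is called solvable if, for each $j$, the constraints with mark $j$ form a solvable family.

**LEMMA 2.1.** *Let $Q$ be a finitely supported law on marked constraints, with $x$-marginal $Q_X$, and let $s=\lceil8kh^2/\delta\rceil$. If $s$ independent draws from $Q$ are solvable with probability at least $1/2$, then*

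$$W_k(Q_X)\le\int y\,dQ+3\delta.$$

*Proof.* Call an $h$-tuple of constraints with a common mark a *conflict* if it is not δ-solvable. Repetitions are allowed. A family with a common mark that is not 2δ-solvable contains a conflict. To see this, increase every $y$ by δ and apply Definition 2.1 to $h$ copies of the resulting family.

As long as the support of the remaining measure contains a conflict, subtract the largest possible multiple of the empirical measure of that conflict. The support shrinks at each step. We arrive at

$$Q=\sum_t\alpha_tU_t+Q',$$

where the $U_t$ are empirical measures of conflicts, and each mark class in the support of $Q'$ is 2δ-solvable. Put $\alpha=\sum\alpha_t$.

Suppose $\alpha>\delta$. Generate each of the $s$ draws by first choosing a component of this decomposition. Condition on those choices, and let $M$ of them be conflicts. The positions chosen inside these conflicts are uniform on $\{1,\dots,h\}^M$. Let $G$ be the set of position vectors that give a solvable family.

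The projection of $G$ to any $kh$ coordinates is not onto. Otherwise $h$ conflicts with the same mark would have all their transversals solvable. By the Karpovsky–Milman theorem [16], a subset of $\{1,\dots,h\}^M$ with this property satisfies

$$|G|\le\sum_{i<kh}\binom Mi(h-1)^{M-i}.$$

Averaging over $M$, the probability of solvability is at most $\mathbf P\{\mathrm{Bin}(s,\alpha/h)<kh\}$. The binomial mean exceeds $8kh$, so Chebyshev's inequality makes this less than $1/2$. This is a contradiction.

Thus $\alpha\le\delta$. For each $j$ take a measure $\nu_j$ that 2δ-solves the $j$th class of $Q'$. Choose $a_j$ in its support to minimize the integral of $f_a$ over that class. Then

$$W(\{a_1,\dots,a_k\},Q_X)\le\alpha+\int(y+2\delta)\,dQ'\le\int y\,dQ+3\delta.\qquad∎$$

The marks and losses produced by an empirical k-centre depend on the whole sample. Conditioning on a few of them makes the next ones nearly independent.

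**LEMMA 2.2.** *There is an absolute constant $C$ such that, for every $P$,*

$$W_k(P)\le\mathbf EW_k(P_n)+7\delta\qquad\text{if }n\ge Ck^2h^4\delta^{-5}\log^2(3k/\delta).$$

*Proof.* By separability and the uniform continuity of $\phi$ on $[0,3]$, it suffices to consider finitely supported $P$. Choose a $k$-tuple $A$, depending only on $P_n$, with $W(A,P_n)\le W_k(P_n)+\delta$. Let $j_i$ be the first index of a centre nearest to $X_i$. Let $y_i$ be $f_A(X_i)$ rounded up to a multiple of δ.

The triples $Z_i=(X_i,y_i,j_i)$ are exchangeable and form a solvable family. The pair $(y_i,j_i)$ takes at most $K=3k/\delta$ values.

Take $s$ from Lemma 2.1 and put $R=\lceil3s\log K/\delta\rceil$. For a suitable $C$ we have $n\ge Rs\log K/\delta^2\ge2Rs$. Write $H$ for entropy and $I$ for mutual information. Since the $X_i$ are independent,

$$(n-t)\,I(X_{t+1};Z_1,\dots,Z_t)\le I(X_{t+1},\dots,X_n;Z_1,\dots,Z_t)\le t\log K.\tag{3}$$

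The numbers $e_t=H(Z_{t+1}\mid Z_1,\dots,Z_t)$ are nonincreasing. We have $e_0\le H(P)+\log K$, while (3) gives $e_{Rs}\ge H(P)-\log K$. Hence some $t\le(R-1)s$ satisfies $e_t-e_{t+s}\le2\log K/R$.

Let $Q$ be the conditional law of $Z_{t+1}$ given $Z_1,\dots,Z_t$. Consider the relative entropy of the conditional law of $(Z_{t+1},\dots,Z_{t+s})$ with respect to $Q^{\otimes s}$. Its expectation is

$$se_t-\sum_{u=0}^{s-1}e_{t+u}\le\frac{2s\log K}R\le\delta\log2.$$

That conditional law is carried by solvable tuples, so the relative entropy is at least $-\log Q^{\otimes s}(\text{solvable})$. By Markov's inequality, Lemma 2.1 applies to $Q$ except with probability δ. Therefore

$$\mathbf EW_k(Q_X)\le\mathbf Ey_1+4\delta\le\mathbf EW_k(P_n)+6\delta.$$

By (3) and Pinsker's inequality, the expected total variation distance between $Q_X$ and $P$ is at most $\sqrt{Rs\log K/n}\le\delta$. Since $W_k$ is 1-Lipschitz in that distance, the lemma follows. ∎

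**THEOREM 2.1.** *In the setting of Subsection 1.2, the following are equivalent:*

1. *$(\mathbf V_k)$ holds for every $k$;*
2. *some estimators $T_n$ satisfy $\sup_P\mathbf E|T_n-W_1(P)|\to0$;*
3. *$h(\delta)<\infty$ for every $\delta>0$.*

*They also hold if $h^\circ(\delta)<\infty$ for every $\delta>0$.*

*Proof.* Lemma 2.2 and (1) give 3 ⇒ 1 and the last assertion. The implication 1 ⇒ 2 is clear.

Suppose $h(\delta)=\infty$. For each $m$ there are families $C_1,\dots,C_m$, none δ-solvable, all of whose transversals are solvable. The minimax theorem gives a probability on each $C_i$ under which $f_a(x)-y$ has mean at least δ for every $a\in B'$. Draw $(\xi_i,y_i)$ independently from these probabilities. In the notation of Lemma 1.1,

$$W_1(Q)\le\frac1m\sum y_i,\qquad W_1(\bar P)\ge\frac1m\sum\mathbf Ey_i+\delta.$$

Letting $m\to\infty$ in that lemma contradicts 2. ∎

In a normed space with convex $\phi$, the measure $\nu$ can be replaced by its barycentre. If $\phi$ is also strictly increasing, it has a uniformly continuous inverse on $[0,\phi(3)]$, and constraints are just balls. This gives a criterion that does not involve $\phi$.

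**COROLLARY 2.1.** *Let $E$ be a separable normed space and $\phi$ convex and strictly increasing. Then $(\mathbf V_k)$ holds for all $k$ if and only if for every $\delta>0$ there is an $h$ with the following property. If all transversals of $h$ nonempty finite families of closed balls centred in $B$ have a common point, then one of the families has a common point after its radii are increased by δ.*

Dimension-free Helly theorems were proved for Euclidean space in [1] and for uniformly convex spaces in [13]. Holmsen [11] showed that a colourful Helly property implies a fractional one, and Lemma 2.1 is an approximate statement of that kind. Helly theorems were applied to testing clusterability in [9]. The conditioning in Lemma 2.2 is the correlation-reduction method used in [22].

### 2.2. Minimizing Estimators

In the preceding obstruction the $\xi_i$ were independent. For the problem of finding centres, dependence must be allowed.

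**DEFINITION 2.2.** A *δ-pseudo-cube of dimension $m$* is a random vector $(\xi_1,\dots,\xi_m,\alpha)$, with finitely many values in $B^m\times B'$, such that

$$\mathbf E\big[f_c(\xi_i)-f_\alpha(\xi_i)\ \big|\ \xi_j,\ j\ne i\big]\ge\delta$$

for every $i$, every $c\in B'$, and every possible value of $(\xi_j)_{j\neq i}$. Let $m(\delta)$ be the least dimension in which none exists, or $\infty$ if there is no such dimension.

Let $n(\epsilon)$ be the least sample size for which some estimator satisfies $\mathbf EW(\hat a,P)\le W_1(P)+\epsilon$ for all $P$.

**LEMMA 2.3.** *For $0<\delta\le1$ and an absolute constant $C$,*

$$n(\delta/2)\ge\frac\delta4\,(m(\delta)-1),\qquad n(7\delta)\le C\delta^{-2}m(\delta)\log(2m(\delta)).$$

*Proof.* Given a δ-pseudo-cube of dimension $m$, draw $n$ observations from the empirical measure of $\xi_1,\dots,\xi_m$. If the index $i$ was not drawn, then $f_{\hat a}(\xi_i)-f_\alpha(\xi_i)$ has conditional mean at least δ. Otherwise it is at least $-1$. So the average excess loss is at least $\delta-2n/m$. This proves the first inequality.

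For the second, let $m=m(\delta)<\infty$ and $s=\lceil2\delta^{-2}\log(2m)\rceil$.

*Finite sets.* Fix a finite $Z\subset B$ and a finitely supported prior on laws $P$ on $Z$. Let $\alpha=\alpha(P)$ satisfy $W(\alpha,P)\le W_1(P)+\eta$. Divide $ms$ observations into blocks $S=(S_1,\dots,S_m)$ of size $s$. Write $S_i(f)$ for the average of $f$ over block $i$, and $S_{-i}$ for the other blocks.

Let $\Omega$ be any nonempty set of possible values of $S$. We claim that there are an index $i$, a value $v$ of $S_{-i}$ occurring in $\Omega$, and a point $c\in B'$ such that

$$\mathbf E\big[S_i(f_c-f_\alpha)\mid S\in\Omega,\ S_{-i}=v\big]<\delta.\tag{4}$$

If not, condition on $S\in\Omega$ and choose $\xi_i$ uniformly from block $i$, independently for different $i$. Given $S_{-i}$ and $(\xi_j)_{j\ne i}$, the mean of $f_c(\xi_i)-f_\alpha(\xi_i)$ is then at least δ. The same holds given $(\xi_j)_{j\ne i}$ alone. This is a δ-pseudo-cube of dimension $m$, a contradiction.

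Start with all possible values of $S$. Choose $(i,v,c)$ as in (4), define $c_i(v)=c$, and remove from $\Omega$ all values with $S_{-i}=v$. Repeat until $\Omega$ is empty. No pair $(i,v)$ is used twice. Give the functions $c_i$ arbitrary values elsewhere.

Let $\iota$ be the index used when $S$ was removed, and put $\hat a=c_\iota(S_{-\iota})$. By (4), $\mathbf ES_\iota(f_{\hat a}-f_\alpha)<\delta$. For each fixed $i$, the block $S_i$ is independent of $c_i(S_{-i})$ given $P$. Hoeffding's inequality therefore gives

$$\mathbf E\max_i\,(P-S_i)\big(f_{c_i(S_{-i})}-f_\alpha\big)\le\sqrt{2\log m/s}\le\delta.$$

So the excess loss, averaged over the prior, is at most $2\delta+\eta$.

The excess loss of a rule is Lipschitz in $P$, uniformly over all rules. Apply the minimax theorem to a sufficiently fine finite net of laws on $Z$. We obtain a randomized rule, using $ms$ observations, with excess loss at most $3\delta$ for every law on $Z$.

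*The whole ball.* Partition $B$ into Borel sets $D_1,D_2,\dots$ with points $z_l\in D_l$, so that $|f_a(x)-f_a(z_l)|\le\delta$ for all $x\in D_l$ and $a\in B'$. Take $\lceil1/\delta\rceil$ preliminary observations, and let $\ell$ be the largest index of a set that they hit. By exchangeability, the expected mass of $\bigcup_{l>\ell}D_l$ is at most δ.

Map $D_l$ to $z_l$ for $l\le\ell$, and to $z_1$ otherwise. Apply the rule for $\{z_1,\dots,z_\ell\}$ to the images of $ms$ further observations. The largest change that this map makes in the losses $W(a,P)$ has mean at most $2\delta$. The total excess is therefore at most $7\delta$. The rule depends on countably valued data, so it is measurable. ∎

**THEOREM 2.2.** *In the setting of Subsection 1.2, the following are equivalent:*

1. *$(\mathbf M_k)$ holds for every $k$;*
2. *$(\mathbf M_1)$ holds;*
3. *$m(\delta)<\infty$ for every $\delta>0$.*

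*They imply $(\mathbf V_k)$ for every $k$.*

*Proof.* Lemma 2.3 gives 2 ⇔ 3, and Theorem 2.1 gives the last assertion. It remains to prove 2 ⇒ 1.

Take a one-centre rule with excess at most $\epsilon<1$ that uses $N\ge1$ observations. Draw $M=\lceil4kN/\epsilon^2\rceil$ observations and apply the rule to every subsequence of length $N$. Let $\mathcal A$ consist of all sets of at most $k$ of the resulting points. Then $|\mathcal A|\le M^{kN}$.

Consider the Voronoi cells of an ε-optimal set for $P$. Cells of mass below $\epsilon/k$ have total mass at most ε. By Chebyshev's inequality, each other cell receives at least $N$ observations except with probability ε. Given the cell memberships, its first $N$ observations are a sample from the conditional law on that cell. Summing over the cells gives

$$\mathbf E\min_{A\in\mathcal A}W(A,P)\le W_k(P)+4\epsilon.$$

By (2), selection on $\lceil kN\log M/\epsilon^2\rceil$ fresh observations adds at most ε. ∎

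Definition 2.2 is a weighted, real-valued analogue of the pseudo-cubes that characterize multiclass learning [5, 10]. For general losses, learnability was characterized by the existence of a stable algorithm in [23]. On arbitrary domains it can be undecidable [2]. Separability is what allows a criterion in terms of finite configurations here. The use of the largest observed index is familiar from the countable case of the problem in [2].

### 2.3. The Two Properties Differ

We use a theorem of Januszkiewicz and Świątkowski [14, 15]. For each $m\ge2$ there is a finite simplicial complex $K_m$ with these properties:

- every maximal simplex has $m$ vertices;
- every simplex with $m-1$ vertices lies in exactly two maximal simplices;
- every clique of the 1-skeleton is a simplex;
- the 1-skeleton has no induced 4-cycle.

The idea of using these complexes to separate two dimensions in learning theory is from [5].

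Let $V$ be the set of vertices and $\Sigma$ the set of maximal simplices of the disjoint union of the $K_m$. Put $E=(V\times\mathbb N)\cup\Sigma$. Distinct elements of $\Sigma$ are at distance $1/2$, and so are $(v,l)$ and $\sigma$ when $v\in\sigma$. All other distinct points are at distance 1. This is a countable complete metric space, and $B=B'=E$.

**THEOREM 2.3.** *Suppose $\phi(1/2)<\phi(1)$. In this space $(\mathbf V_k)$ holds for every $k$, but $(\mathbf M_1)$ fails.*

*Proof.* We first show that $h^\circ(\delta)\le2$. The points satisfying a constraint form a closed ball. Let $C_1,C_2$ be nonempty finite families of balls such that each member of one meets each member of the other. Suppose neither family has a common point.

Neither family contains a singleton, since its point would be common to the other family. Hence each of the balls either contains $\Sigma$, or has radius $1/2$ and a centre $(v,l)$. The vertices $v$ arising in this way from $C_i$ do not form a clique. Otherwise a maximal simplex containing them would be a common point of $C_i$. So they include two distinct nonadjacent vertices $u_i,v_i$.

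Each of $u_1,v_1$ is equal or adjacent to each of $u_2,v_2$, because the corresponding balls meet. An equality would make one of the pairs $u_i,v_i$ equal or adjacent. The four vertices therefore form an induced 4-cycle, which is impossible. Theorem 2.1 now gives $(\mathbf V_k)$.

Next put $g=\phi(1)-\phi(1/2)$. Let $\alpha$ be a uniformly chosen maximal simplex of $K_m$, with vertices $v_1,\dots,v_m$ in random order. Put $\xi_i=(v_i,l_i)$, where the $l_i$ are independent and uniform on $\{1,\dots,R\}$ and $R\ge2/g$. Then $f_\alpha(\xi_i)=\phi(1/2)$.

Given the other $\xi_j$, the vertex $v_i$ has two equally likely values. They are nonadjacent, since $K_m$ has no clique of size $m+1$. Thus any $c\in\Sigma$ has conditional mean loss at least $\phi(1/2)+g/2$. Any $c\in V\times\mathbb N$ has conditional mean loss at least $(1-1/R)\phi(1)\ge\phi(1/2)+g/2$. Hence $m(g/2)=\infty$. ∎

We do not know whether such a separation is possible in a Banach space.

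## 3. LATTICES AND OPERATOR IDEALS

### 3.1. The Problem in Banach Spaces

Dimension-free bounds for k-centres are well understood for the Euclidean and Hilbert norms; see [4, 6, 7] and their references. For $k=1$ and convex $\phi$ one can also use stochastic convex optimization [8, 23, 25]. Bounds valid for all convex Lipschitz losses must cover linear losses, however, so they cannot be dimension-free in a space of trivial type. We use the special form of the loss to remove this restriction.

A Banach space has *cotype* $q\in[2,\infty)$ if, for some $C_q$ and all finite families,

$$\Big(\sum\|z_i\|^q\Big)^{1/q}\le C_q\Big(\mathbf E\Big\|\sum\sigma_iz_i\Big\|^2\Big)^{1/2},$$

where the $\sigma_i$ are independent signs. A space has no finite cotype exactly when it contains almost isometric copies of every $\ell_\infty^m$ [19].

A *unitary ideal* will mean the completion of the finite-rank operators on a separable complex Hilbert space in a unitarily invariant norm. We regard it as a real space. In Subsection 3.2, $E$ is a separable real Banach lattice or a unitary ideal, and has cotype $q$. In the ideal case, all data points and centres in that subsection have finite rank.

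Let $F$ be the 2-convexification of $E$. For an ideal its norm is $\|z\|_F=\|z^*z\|^{1/2}$. We need two known facts.

**F1.** *$F$ has an equivalent uniformly convex norm.* A lattice of finite cotype is $r$-concave for some finite $r$, so its 2-convexification is 2-convex and $2r$-concave. Such lattices have equivalent uniformly convex norms [18, Sections 1.d and 1.f]. So do the unitary ideals associated with such symmetric sequence spaces [26].

**F2.** *There is $M\ge1$ such that the projection $\Pi_j$ onto Walsh polynomials homogeneous of degree $j$ has norm at most $M^j$ on $L_2(\{-1,1\}^r;F)$, for all $j$ and $r$.* This is Pisier's theorem for spaces of nontrivial type [20], and it applies by **F1**.

### 3.2. Truncation and Averaging

The first lemma confines candidate centres to a set that factors through $F$ and grows with the sample.

**LEMMA 3.1.** *Fix $N\ge2$. To each family $J$ of at most $N$ points of $B$, counted with multiplicity, one can assign a set $K(J)\ni0$ with the following properties.*

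1. *If $J\subset J'$, then $K(J)\subset K(J')$.*
2. *For every $a\in B'$ there is $a'\in K(J)\cap B'$ with $\|x-a'\|\le\|x-a\|+1/N$ for all $x\in J$.*
3. *$K(J)$ lies in the image of the unit ball of a subspace of $F$ under a linear map into $E$ of norm at most $64N^4$.*

*Proof.* *Lattices.* Put $U=\sum_{x\in J}|x|$ and $K(J)=[-U,U]$. Property 1 is clear. The element $a'=(a\wedge U)\vee(-U)$ satisfies $|a'|\le|a|$ and $|x-a'|\le|x-a|$ for $x\in J$. This gives 2.

For 3 we may assume $U\ne0$. By Kakutani's theorem, identify the ideal generated by $U$ with a space of continuous functions, $U$ corresponding to 1. With the norm $\|z\|_F=\|z^2\|^{1/2}$ it is a subspace of $F$. The inequality $|z|\le t/2+z^2/(2t)$, optimized in $t>0$, gives $\|z\|\le\|U\|^{1/2}\|z\|_F$. On $K(J)$ we have $\|z\|_F\le\|U\|^{1/2}$. Since $\|U\|\le N$, property 3 follows.

*Ideals.* Put $U=\sum_{x\in J}(|x|+|x^*|)$ and $\lambda=32N^3$, so that $\|U\|\le2N$. Define

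$$K(J)=\{U^{1/2}yU^{1/2}:\|y\|_{\rm op}\le\lambda\}.$$

If $0\le U\le U'$, then $U^{1/2}=cU'^{1/2}=U'^{1/2}c^*$ for a contraction $c$. This gives 1.

For 2 let $V=(|a|+|a^*|)/\lambda$, so that $\|V\|\le4/\lambda$. Choose a contraction $c$ with $c(U+V)^{1/2}=U^{1/2}$, and put $a'=cac^*\in B'$. Both $|a|$ and $|a^*|$ are at most $\lambda(U+V)$. The polar decomposition therefore gives

$$a=(U+V)^{1/2}y(U+V)^{1/2},\qquad\|y\|_{\rm op}\le\lambda.$$

Hence $a'\in K(J)$. In the same way, each $x\in J$ equals $U^{1/2}zU^{1/2}$ with $\|z\|_{\rm op}\le1$.

In every unitarily invariant norm, $(U+V)^{1/2}-U^{1/2}$ has norm at most that of $V^{1/2}$ [3, Section X.1]. Thus

$$\|(1-c)U^{1/2}\|_F=\big\|c\big((U+V)^{1/2}-U^{1/2}\big)\big\|_F\le\|V\|^{1/2}.$$

Write $x-cxc^*=(1-c)x+cx(1-c)^*$. Hölder's inequality for unitarily invariant norms [3, Section IV.2] gives

$$\|x-cxc^*\|\le2\|V\|^{1/2}\|U\|^{1/2}\le1/N.$$

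Together with $\|c(x-a)c^*\|\le\|x-a\|$, this proves 2.

By Hölder's inequality again, $z\mapsto U^{1/4}zU^{1/4}$ has norm at most $\|U\|^{1/2}$, both from the operator norm to $F$ and from $F$ to $E$. So 3 holds with the bound $\lambda\|U\|\le64N^4$. ∎

The polynomial bound in property 3 costs only a logarithm. The next argument adapts the proof of the logarithmic estimate for the Rademacher projection; see [21, Chapter 2].

**LEMMA 3.2.** *Let $J$ be as in Lemma 3.1 and let $w:\{-1,1\}^r\to K(J)\cap B'$. For uniform $\sigma$, put*

$$D_i=\mathbf E[w(\sigma)\mid\sigma_i=1]-\mathbf E[w(\sigma)\mid\sigma_i=-1].$$

*Then $\sum_{i\le r}\|D_i\|\le C_E\,r^{1-1/q}\log N$, where $C_E$ depends only on $E$.*

*Proof.* For $|t|\le1$, the operator $\sum_jt^j\Pi_j$ is convolution with a probability measure. Thus $\|\sum_jt^j\Pi_jw\|_{L_2(E)}\le2$. By Lemma 3.1 and **F2**, we also have $\|\Pi_jw\|_{L_2(E)}\le64N^4M^j$.

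Let $\ell=\lceil\log_2(64N^4)\rceil$. For $|t|\le1/(2M)$, the terms with $j>\ell$ have total norm at most 1. Hence the polynomial $\sum_{j\le\ell}t^j\Pi_jw$ has norm at most 3 on this interval. Bernstein's inequality at the midpoint, applied after a norming functional, gives $\|\Pi_1w\|_{L_2(E)}\le6M\ell$.

Now $\Pi_1w=\frac12\sum\sigma_iD_i$. Cotype gives $(\sum\|D_i\|^q)^{1/q}\le12C_qM\ell$, and Hölder's inequality completes the proof. ∎

Assume for the rest of this subsection that $\phi$ is $L$-Lipschitz on $[0,3]$. For a family $J$ of at most $N$ constraints, let $K(J)$ be the set assigned to their points. Choose $w(J)\in K(J)\cap B'$ so that

$$f_{w(J)}(x)\le y+L/N\qquad\text{for all }(x,y)\in J.\tag{5}$$

Put $w(J)=0$ if this is impossible. The choice must depend only on the unordered family $J$.

For a family $I$ of marked constraints, let $I_j$ be its part with mark $j$. Define

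$$b(I_j)=2^{-|I_j|}\sum_{J\subset I_j}w(J),\qquad A(I)=\{b(I_1),\dots,b(I_k)\}.$$

Averaging over subsamples is known as bagging. Its stabilizing effect for Hilbert-valued and certain Banach-valued rules was studied in [24].

**LEMMA 3.3.** *Let $I=((x_i,y_i,j_i))_{i\le N}$. Suppose there are $a_1,\dots,a_k\in B'$ with $f_{a_{j_i}}(x_i)\le y_i$ for all $i$. Then*

$$\frac1N\sum_{i\le N}\big(f_{A(I\setminus i)}(x_i)-y_i\big)\le\frac LN+LC_E\Big(\frac kN\Big)^{1/q}\log N.$$

*Proof.* Fix $j$ and let $J$ be a uniformly random subfamily of $I_j$. Lemma 3.1, applied to $a_j$, shows that (5) holds for every such $J$. Moreover $w(J)\in K(I_j)\cap B'$.

The set of $w\in B'$ with $f_w(x_i)\le y_i+L/N$ is convex, because $\phi$ is nondecreasing. For $i\in I_j$ it therefore contains $\mathbf E[w(J)\mid i\in J]$. On the other hand, $b(I_j\setminus i)=\mathbf E[w(J)\mid i\notin J]$. In the notation of Lemma 3.2,

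$$f_{A(I\setminus i)}(x_i)\le y_i+L/N+L\|D_i\|.$$

Sum over $i$ and $j$, and use $\sum_j|I_j|^{1-1/q}\le k^{1/q}N^{1-1/q}$. ∎

### 3.3. The Main Theorem

**THEOREM 3.1.** *Let $E$ be a separable real Banach lattice or a unitary ideal. Let $\phi$ be as in Subsection 1.2, with $\phi(1)>0$. The following are equivalent:*

1. *$E$ has finite cotype;*
2. *$(\mathbf V_k)$ and $(\mathbf M_k)$ hold for every $k$;*
3. *$(\mathbf V_k)$ or $(\mathbf M_k)$ holds for some $k$.*

*If $E$ has cotype $q$ and $\phi$ is $L$-Lipschitz on $[0,3]$, there are nonrandomized estimators such that, for all $k\ge1$, $n\ge2$ and all laws $P$ on the unit ball,*

$$\mathbf EW(\hat A_n,P)-W_k(P)+\mathbf E|W_k(P_n)-W_k(P)|\le C\Big(\frac kn\Big)^{1/(q+2)}\log n.\tag{6}$$

*The constant depends only on $E$, $q$ and $L$.*

*Proof.* We begin with (6). Put $\rho=(k/n)^{1/(q+2)}$. The bound is trivial if $\rho>1/2$. Otherwise let $N=\lceil\rho^2n\rceil$. Then $4\le N\le2\rho^2n\le n/2$ and $(k/N)^{1/q}\le\rho$.

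Replace each observation by the first point within $1/n$ of it in a fixed dense sequence of $B$. In the ideal case take a sequence of finite-rank operators. This changes every loss by at most $L/n$. We may therefore assume that $P$ is carried by that sequence, and all the choices below are then measurable.

Attach to each of $X_1,\dots,X_{N-1}$ a mark $j\le k$ and a level $y\in\{0,1/N,\dots,1\}$, in all possible ways. (Trying all labellings is a device used in [12].) The resulting sets $A(I)$ form a family $\mathcal A$ of size at most $(k(N+1))^N$. Let $P'$ be the empirical measure of $X_N,\dots,X_n$, and let $\hat A_n$ minimize $W(\cdot,P')$ over $\mathcal A$.

For the analysis, choose a $k$-tuple $A^*$, depending only on $P_n$, with $W(A^*,P_n)\le W_k(P_n)+1/N$. In the ideal case take its points of finite rank. Mark each $X_i$ by the first nearest centre of $A^*$, and let $y_i$ be $f_{A^*}(X_i)$ rounded up to the grid. The first $N-1$ of these marked constraints determine a member $A^\circ$ of $\mathcal A$.

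For each $i\ge N$, the marked constraints with indices $1,\dots,N-1,i$ are exchangeable. Lemma 3.3 therefore gives

$$\mathbf Ef_{A^\circ}(X_i)\le\mathbf EW_k(P_n)+\frac{L+2}N+LC_E\,\rho\log N.$$

The same bound holds for $\mathbf E\min_{A\in\mathcal A}W(A,P')$. By (2),

$$W_k(P)\le\mathbf EW(\hat A_n,P)\le\mathbf EW_k(P_n)+C\rho\log n\le W_k(P)+C\rho\log n.$$

Together with (1), this proves (6).

Every admissible $\phi$ is a uniform limit on $[0,3]$ of admissible Lipschitz functions. Hence (6) gives 1 ⇒ 2. Clearly 2 ⇒ 3.

Finally, suppose $E$ has no finite cotype, and fix $k$. Since $\phi(1)>0$, there is $r\le1$ with $\phi(r/2)<\phi(r)$. Choose an integer $R$ and $\eta>0$ so that

$$\gamma:=(1-k/R)\,\phi((1-\eta)r)-\phi(r/2)>0.$$

For every $m$, the space $E$ contains a copy of $\mathbb R^{mR}$ on which $(1-\eta)\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_\infty$. Divide the coordinates into $m$ blocks of size $R$. Let $\mu_i$ be uniform on the $R$ vectors supported on block $i$ that have one entry $-r$ and the other entries $r$.

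Any point of $E$ is at distance less than $(1-\eta)r$ from at most one of these $R$ vectors. In the notation of Lemma 1.1, it follows that $W_k(\bar P)\ge(1-k/R)\phi((1-\eta)r)$. But $\frac12\sum\xi_i$ is within $r/2$ of every $\xi_i$, so $W_k(Q)\le\phi(r/2)$. Letting $m\to\infty$, we find that every estimator of $W_k$ has worst-case mean error at least $\gamma/2$, for every $n$. This excludes both $(\mathbf V_k)$ and $(\mathbf M_k)$. ∎

The proof that finite cotype is necessary works in every separable Banach space. By Corollary 2.1, the theorem also shows that a separable Banach lattice or unitary ideal has the dimension-free colourful Helly property for balls exactly when it has finite cotype.

The trace class has cotype 2. Thus k-means and k-medians of density matrices in trace distance can be learned with excess loss $O((k/n)^{1/4}\log n)$, whatever the size of the matrices.

Three examples show the roles of the method and of the hypotheses. In all of them $k=1$ and $\phi(t)=t/3$.

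**EXAMPLE 3.1.** *The uniform law of large numbers fails in the trace class.* Let $\mathsf X_i,\mathsf Z_i$, $0\le i\le m$, be the Pauli matrices acting on the factors of $(\mathbb C^2)^{\otimes(m+1)}$. For $1\le i\le m$ and $S\subset\{1,\dots,m\}$, define the unit vectors

$$x_i=2^{-m-1}\mathsf Z_i,\qquad a_S=2^{-m-1}\mathsf Z_0\prod_{1\le i\le m,\ i\notin S}\mathsf X_i.$$

If $i\in S$, they commute and have traceless product, so $\|x_i-a_S\|=1$. Otherwise they anticommute, and $\|x_i-a_S\|=\sqrt2$. Let $P$ be uniform on the $x_i$, and let $S$ be the set of observed indices. Then

$$W(a_S,P)-W(a_S,P_n)\ge(1-n/m)(\sqrt2-1)/3.$$

**EXAMPLE 3.2.** *Empirical centres cannot replace $\hat A_n$ in Theorem 3.1.* This example is in the spirit of those for convex losses in [23]. Consider pairs $(t,u)$ of summable families, with $t$ indexed by $\mathbb N$ and $u$ by the finite subsets of $\mathbb N$. The lattice norm

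$$\|(t,u)\|=\max\Big\{\tfrac12\|t\|_1,\ \sup_i\Big(|t_i|+\sum_{S\not\ni i}|u_S|\Big)\Big\}$$

is equivalent to the $\ell_1$ norm. Let $P$ be uniform on $x_i=(e_i,0)$, $i\le m$. For $n\ge2$ and $m\gg n^2$, the observed indices are distinct with high probability. Call their set $S$.

By coordinate projection and symmetrization, there is an empirical centre $(t,0)$, supported in $S$, that is equidistant from the observations. The common distance is at least $1/2$, since $\|x_i-x_j\|=1$. Passing to $(t,e_S/2)$ therefore leaves all these distances unchanged, so this point is also an empirical centre. Its distance from every unobserved $x_i$ is at least $3/2$. Its loss is thus at least $(1-n/m)/2$, whereas $W_1(P)\le1/3$.

**EXAMPLE 3.3.** *Finite cotype is not sufficient for an arbitrary norm.* Index the basis of $\ell_1$ as $e_{m,i}$ for $i\le m$, and $g_{m,\sigma}$ for $\sigma\in\{-1,1\}^m$, where $m\ge1$. Take as a new unit ball the closed absolutely convex hull of these vectors and all the vectors $2(\sigma_ie_{m,i}-g_{m,\sigma})$. The new norm is equivalent to the old one, so it has cotype 2.

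Consider the functional equal to 1 at $e_{m,i}$, to $\sigma_i/2$ at each $g_{m,\sigma}$, and to 0 at the other basis vectors. It has norm one, so $\|e_{m,i}\|=1$. Let $\mu_i$ be uniform on $\pm e_{m,i}$. In Lemma 1.1 we then have $W_1(\bar P)=1/3$ and $W_1(Q)\le1/6$. Both $(\mathbf V_1)$ and $(\mathbf M_1)$ fail.
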